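# Optimal evaluation complexity of regularized tensor-Newton methods for nonlinear least-squares problems subject to convex constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how many evaluations are needed to find a point of a convex set at which either $\|r(x)\|_2\le\epsilon_p$ or the scaled projected gradient is at most $\epsilon_d$. Suppose that the second derivative of $r$ has Lipschitz constant $L$, and that $R$ and $G$ bound the initial residual and the Jacobian. For small tolerances, the optimal number is of order
$$R\sqrt L\,\epsilon_d^{-3/2}+\log_3\log\frac{GR}{\epsilon_p\epsilon_d}.$$
It is attained by a tensor-Newton method whose regularization has order one and which needs no knowledge of $L$ or $G$. No algorithm, deterministic or randomized, can improve the first term by more than a constant factor, or the second by more than an additive constant. We prove the corresponding result for Hölder-continuous derivatives of every order $p\ge2$.

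## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be non-empty, closed and convex, let $r:\mathcal C\to\mathbb R^m$ be a smooth residual with Jacobian $J$, and write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. We are interested in the cost of locally minimizing $\|r(x)\|$, or equivalently
$$\Phi(x):=\tfrac12\|r(x)\|^2,\tag{1.1}$$
over $\mathcal C$. Following Cartis, Gould and Toint [3,4], it is usual to stop when
$$\|r(x)\|\le\epsilon_p\quad\text{or}\quad\psi_r(x):=\frac{\|P_{\mathcal C}[x-\nabla\Phi(x)]-x\|}{\|r(x)\|}\le\epsilon_d,\tag{1.2}$$
where $\epsilon_p,\epsilon_d>0$ and $P_{\mathcal C}$ is the projection onto $\mathcal C$.

Gould, Rees and Scott [9] proposed a tensor-Newton method, which models each residual by a quadratic. Assuming that $r$ and its first two derivatives are Lipschitz continuous, they proved [9, Theorems 3.12 and 4.7] that with cubic regularization it achieves (1.2) within
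$$O\big(\max(\epsilon_d^{-3/2},\epsilon_p^{-1/2^i})\big)\tag{1.3}$$
evaluations, for any fixed integer $i\ge1$. The hidden constant grows with $i$, and polynomially with all three Lipschitz constants. They asked whether their bounds can be attained, and suggested an extension to models of higher degree.

Several other results bear on these questions. Regularized models of degree $p$ find $\epsilon$-critical points of a general smooth function in $O(\epsilon^{-(p+1)/p})$ evaluations [1]. They can be adapted to Hölder-continuous derivatives [5], and their order is optimal [2]. Their application to least-norm problems in [4] again involves a power of $\epsilon_p$. High-order models of the unsquared norm are analysed in [6,10], but there criticality is measured by the decrease in a linearized model, or at a nearby point, and this does not give (1.2).

A doubly logarithmic dependence on $\epsilon_p$ is not in itself new. Nesterov and Polyak [12] obtained one for gradient-dominated functions, and their argument converts the estimates in [9] into the bound $O(\epsilon_d^{-3/2})+\log_{4/3}\log(1/\epsilon_p)$ (see the end of §3). For nondegenerate equations and first derivatives, Nesterov's Gauss-Newton method [11] has such a term. Yudin and Gasnikov [14] extend its analysis and give lower bounds for Gauss-Newton-type methods. They also report a lower bound of Shi and Wang for deterministic first-order methods that contains an unspecified multiple of $\log\log(1/\epsilon_p)$. We know of no earlier result that identifies the optimal cost of (1.2), or the part played in it by the size of the Jacobian.

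We show that, for residuals with Lipschitz-continuous second derivatives, this cost is
$$\Theta\Big(R\sqrt L\,\epsilon_d^{-3/2}+\log_3\log\frac{GR}{\epsilon_p\epsilon_d}\Big),\tag{1.4}$$
with absolute constants, and that the coefficient of the second term is exactly one. Theorem 5.7 gives the precise statement and the range of parameters. Thus the Lipschitz constant of $J$ plays no part, while that of $r$ enters only through a double logarithm, which cannot be removed.

Our upper bounds hold for a stronger test than (1.2). Let $\mathcal N(x)$ be the normal cone to $\mathcal C$ at $x$, and define
$$\xi_\Phi(x):=\operatorname{dist}\big(-\nabla\Phi(x),\mathcal N(x)\big),\qquad\omega_r(x):=\xi_\Phi(x)/\|r(x)\|,\tag{1.5}$$
with $\omega_r(x):=0$ if $r(x)=0$. We shall stop when
$$\|r(x)\|\le\epsilon_p\quad\text{or}\quad\omega_r(x)\le\epsilon_d.\tag{1.6}$$
Since $x=P_{\mathcal C}[x+v]$ for $v\in\mathcal N(x)$ and projections are nonexpansive, $\psi_r(x)\le\omega_r(x)\le\|J(x)\|$. Hence (1.6) implies (1.2). The two tests coincide when $\mathcal C=\mathbb R^n$, as is the case in all our lower bounds.

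In §2 we describe a method that, like those in [9], needs only approximate first-order critical points of its model. Its analysis in §3 gives the optimal dependence on both tolerances. In §4 we modify it to obtain the optimal dependence on the Jacobian as well. Lower bounds are proved in §5, and we conclude in §6.

## 2 The tensor-Newton method

Fix an integer $p\ge2$, and let
$$t(x,s):=\sum_{i=0}^p\frac1{i!}\nabla^ir(x)[s]^i\tag{2.1}$$
be the Taylor approximation of $r(x+s)$. The case $p=2$ is that of [9]. Define
$$m(x,s):=\tfrac12\|t(x,s)\|^2,\qquad m^{\rm R}(x,s,\sigma):=\|t(x,s)\|+\sigma\|s\|,\tag{2.2}$$
together with the model criticality measure
$$\xi_m(x,s):=\operatorname{dist}\big(-\nabla_sm(x,s),\mathcal N(x+s)\big).\tag{2.3}$$
The use of the unsquared norm in $m^{\rm R}$ follows [11]. The regularization term is the perturbation in Ekeland's variational principle [8], and it makes the decrease proportional to the length of the step. It does not control the Taylor error, so we also impose a trust region; a trust region is combined with quadratic regularization in [7].

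---

**Algorithm 2.1: Tensor-Newton method with first-order regularization.**

Choose $x_0\in\mathcal C$ and $\Delta_0>0$. For $k=0,1,\dots$, do:

1. Stop if $x_k$ satisfies (1.6). Otherwise set $\mu_k=\frac12\min_{i\le k}\omega_r(x_i)$.

2. Find a step $s_k$ for which
$$x_k+s_k\in\mathcal C,\qquad\|s_k\|\le\Delta_k,\tag{2.4}$$
$$m^{\rm R}(x_k,s_k,\tfrac14\mu_k)\le\|r(x_k)\|,\tag{2.5}$$
and
$$\|s_k\|\ge\tfrac12\Delta_k\quad\text{or}\quad\xi_m(x_k,s_k)\le\tfrac12\mu_k\max(\|t(x_k,s_k)\|,\epsilon_p).\tag{2.6}$$

3. If
$$\|r(x_k)\|-\|r(x_k+s_k)\|\ge\tfrac18\mu_k\|s_k\|,\tag{2.7}$$
call the iteration *successful*, and set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=2\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\frac12\Delta_k$.

---

Step 2 needs no global minimization. Appendix A gives a descent method, applied to the model alone, that finds a suitable step after finitely many convex subproblems.

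By an *evaluation* we mean the computation of $r$ and its first $p$ derivatives at one point. There is one at $x_0$ and one per iteration, although derivatives are needed only at accepted points.

## 3 Convergence analysis

We use the following assumptions.

**AS.1** The residual $r$ is $p$ times continuously differentiable on an open set containing $\mathcal C$, and for some $L>0$ and $\nu\in(0,1]$,
$$\|\nabla^pr(x)-\nabla^pr(y)\|\le L\|x-y\|^\nu\quad\text{for all }x,y\in\mathcal C.$$

**AS.2** $\|J(x)\|\le G$ whenever $x\in\mathcal C$ and $\|r(x)\|\le\|r(x_0)\|$.

In this section AS.1 is used only on the segments $[x_k,x_k+s_k]$, and AS.2 only at the iterates. For $p=2$ and $\nu=1$, the assumption made in [9] therefore suffices. We suppose that $G\ge\epsilon_d$, since otherwise $x_0$ satisfies (1.6).

Let $q:=p+\nu>2$. For $x,x+s\in\mathcal C$, AS.1 implies (see Appendix A) that
$$\|r(x+s)-t(x,s)\|\le L\|s\|^q,\qquad\|J(x+s)-\nabla_st(x,s)\|\le L\|s\|^{q-1}.\tag{3.1}$$
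Given $R\ge\|r(x_0)\|$, we express our bounds in terms of
$$\ell:=\Big(\frac{\epsilon_d}L\Big)^{\frac1{q-1}},\qquad\delta:=\epsilon_d\ell,\qquad T:=\frac R\delta=RL^{\frac1{q-1}}\epsilon_d^{-\frac q{q-1}},\qquad\Gamma:=\frac G{\epsilon_d}\tag{3.2}$$
and the function
$$\Lambda(z):=\log_q\log\max(z,e).$$

Replacing $r(x)$ by $r(\ell x)/\delta$ divides lengths by $\ell$, residuals by $\delta$, and $J$ and $\omega_r$ by $\epsilon_d$. Our algorithms are invariant under this change. In the resulting *scaled units*,
$$L=\epsilon_d=1,\qquad R=T,\qquad G=\Gamma,$$
and the residual tolerance, which we still call $\epsilon_p$, is the original one divided by $\delta$. Throughout, we abbreviate $f_k:=\|r(x_k)\|$ and $d_k:=\|s_k\|$.

We begin by showing that small steps are accepted.

**Lemma 3.1.** Suppose that AS.1 holds, $x,x+s\in\mathcal C$, $m^{\rm R}(x,s,\frac14\mu)\le\|r(x)\|$ and $L\|s\|^{q-1}\le\frac18\mu$. Then $\|r(x)\|-\|r(x+s)\|\ge\frac18\mu\|s\|$.

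**Proof.** By (3.1), $\|r(x+s)\|\le\|t(x,s)\|+L\|s\|^q\le\|r(x)\|-\frac14\mu\|s\|+\frac18\mu\|s\|$. □

The next result says that a small step to a nearly critical point of the model gives either a nearly critical point of $\|r\|$ or a very small residual.

**Lemma 3.2.** Suppose that AS.1 holds, $x,x+s\in\mathcal C$, $\mu>0$,
$$L\|s\|^{q-1}\le\tfrac14\mu\quad\text{and}\quad\xi_m(x,s)\le\tfrac12\mu\max(\|t(x,s)\|,\epsilon_p).$$
If $\|r(x+s)\|>\epsilon_p$ and $\omega_r(x+s)>\mu$, then
$$\mu\|r(x+s)\|<7\|J(x+s)\|L\|s\|^q.\tag{3.3}$$

**Proof.** Write $r_+=r(x+s)$, $J_+=J(x+s)$ and $t=t(x,s)$. Then
$$\nabla\Phi(x+s)-\nabla_sm(x,s)=J_+^T(r_+-t)+(J_+-\nabla_st)^Tt.$$
The distance to a set is 1-Lipschitz, and $\max(\|t\|,\epsilon_p)\le\|r_+\|+L\|s\|^q$. Hence (3.1) gives
$$\mu\|r_+\|<\xi_\Phi(x+s)\le\xi_m(x,s)+\tfrac14\mu\|t\|+\|J_+\|L\|s\|^q\le\tfrac34\mu\|r_+\|+\big(\tfrac34\mu+\|J_+\|\big)L\|s\|^q.$$
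Since $\mu<\omega_r(x+s)\le\|J_+\|$, (3.3) follows. □

We also need an elementary estimate of the kind used in [12].

**Lemma 3.3.** Let $\beta>1$ and $\theta=1-1/\beta$. If $y\ge y_+\ge\frac18$ and $y_+\le(y-y_+)^\beta$, then $y^\theta-y_+^\theta\ge\theta/3$.

**Proof.** We have $y\ge\bar y:=y_++y_+^{1-\theta}$. By concavity,
$$\bar y^\theta-y_+^\theta\ge\theta\bar y^{\theta-1}y_+^{1-\theta}=\theta(1+y_+^{-\theta})^{\theta-1}\ge\theta\,2^{-(1+3\theta)(1-\theta)}\ge2^{-4/3}\theta\ge\theta/3.\qquad\square$$

These lemmas lead to our first complexity bound.

**Theorem 3.4.** Suppose that AS.1 and AS.2 hold. Then Algorithm 2.1 finds a point satisfying (1.6) in at most
$$2^{11}T+720\,\Gamma^{1/q}T^{1-1/q}+2\log_2\Gamma+3\big|\log_2(\Delta_0/\ell)\big|+8+\Lambda(\delta/\epsilon_p)\tag{3.4}$$
evaluations.

**Proof.** We work in scaled units, and put $A=|\log_2\Delta_0|$. Suppose that $x_0,\dots,x_K$ all fail (1.6). It suffices to bound $K+2$ by (3.4). Note that $\frac12\le\mu_k\le\frac12\Gamma$ for $k\le K$.

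If iteration $k<K$ is unsuccessful, Lemma 3.1 gives $d_k>\frac1{16}$. It then follows from (2.4) and (2.5) that
$$\Delta_{k+1}>\tfrac1{32}\quad\text{and}\quad f_k>\tfrac1{128}.\tag{3.5}$$
If it is successful, (2.7) gives
$$f_k-f_{k+1}\ge d_k/16.\tag{3.6}$$
Assign each successful iteration $k<K$ to the first of the following classes that applies.

(a) $d_k\ge\frac1{64}$. By (3.6), there are at most $2^{10}T$ such iterations.

(b) $d_k\ge\frac12\Delta_k$. Here $\Delta_k<\frac1{32}$, so by (3.5) no earlier iteration was unsuccessful. Thus $\Delta_k=2^k\Delta_0$, and there are at most $A$ such iterations.

(c) $\omega_r(x_{k+1})\le\mu_k$. Here $\mu_{k+1}\le\frac12\mu_k$, so there are at most $\log_2\Gamma$ such iterations.

(d) All others. For these, (2.6), Lemma 3.2 and (3.6) give $f_{k+1}<14\Gamma\,[16(f_k-f_{k+1})]^q$. In terms of the non-increasing sequence $y_k:=16(224\Gamma)^{1/(q-1)}f_k\ge16f_k$, this reads
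$$y_{k+1}<(y_k-y_{k+1})^q.\tag{3.7}$$

By Lemma 3.3 with $\beta=q$, the number of iterations in class (d) with $y_{k+1}\ge\frac18$ is at most
$$6y_0^{1-1/q}\le96\cdot14^{1/q}\,\Gamma^{1/q}T^{1-1/q}\le360\,\Gamma^{1/q}T^{1-1/q}.$$
Call the remaining iterations in class (d) *final*. Since (3.7) implies $y_{k+1}<y_k^q$, the $i$-th final iteration satisfies $\epsilon_p<y_{k+1}\le8^{-q^{i-1}}$. There are therefore at most $1+\Lambda(1/\epsilon_p)$ final iterations. The other successful iterations number at most
$$B:=2^{10}T+A+\log_2\Gamma+360\,\Gamma^{1/q}T^{1-1/q}.$$

Let $U$ be the number of unsuccessful iterations. A final iteration has $f_{k+1}<\frac1{128}$, so by (3.5) it comes after all of them. If $U>0$, the radius following the last of them is thus at most $2^{B-U}\Delta_0$, and it exceeds $\frac1{32}$. Hence $U\le B+A+5$, and
$$K+2\le2B+A+8+\Lambda(1/\epsilon_p).$$
This is (3.4) in scaled units. □

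For a fixed problem with $p=2$ and $\nu=1$, the bound is
$$2^{11}\|r(x_0)\|\sqrt L\,\epsilon_d^{-3/2}+O(\epsilon_d^{-4/3})+\log_3\log(1/\epsilon_p)$$
as the tolerances tend to zero, which should be compared with (1.3). We can also improve the logarithmic bound for nondegenerate problems in [9, Theorem 3.13].

**Corollary 3.5.** Suppose that AS.1 and AS.2 hold, and that $\omega_r(x_k)\ge\omega_{\min}$ at every iterate before the last, where $0<\omega_{\min}\le G$. Then (3.4) holds with $\epsilon_d$ replaced by $\max(\epsilon_d,\omega_{\min})$ in (3.2). In particular, for $\epsilon_d\le\omega_{\min}$, Algorithm 2.1 needs at most $\Lambda(1/\epsilon_p)+O(1)$ evaluations, uniformly in $\epsilon_d$.

**Proof.** The preceding proof uses $\epsilon_d$ only through the inequality $\mu_k\ge\frac12\epsilon_d$. Now $\mu_k\ge\frac12\max(\epsilon_d,\omega_{\min})$. □

For comparison, consider the cubically regularized method of [9]. By [9, Corollary 3.8], its successful iterations before termination satisfy
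$$\Phi(x_k)-\Phi(x_{k+1})\ge\kappa\min\big(1,[\epsilon_d^2\Phi(x_{k+1})]^{3/4}\big)$$
for some $\kappa>0$. The argument used for class (d), with $\beta=\frac43$ and $y_k=\kappa^{-4}\epsilon_d^{-6}\Phi(x_k)$, bounds their number by $O(\epsilon_d^{-3/2})+\log_{4/3}\log(1/\epsilon_p)$. So the power of $\epsilon_p$ in (1.3) is not attained. However, this estimate has a smaller base than (1.4), and its leading constant depends on all three Lipschitz constants.

## 4 A modified algorithm for large or unbounded Jacobians

The second term in (3.4) dominates the first when $\Gamma>T$. It arises because Lemma 3.2 forces termination only after a very small step, and Algorithm 2.1 may take many steps of intermediate length.

To prevent this, we minimize $m^{\rm R}$ globally in the trust region, and increase $\sigma$ slightly after each step that ends well inside it. The previous step has then already taken every decrease that the old model offered at the old weight. Any further movement must be paid for by the Taylor error, and so the steps shrink superlinearly, even near a degenerate critical point with nonzero residual.

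---

**Algorithm 4.1: Tensor-Newton method with increasing first-order regularization.**

Choose $x_0\in\mathcal C$ and $D_0>0$, and set $j_0=0$. For $k=0,1,\dots$, do:

1. Stop if $x_k$ satisfies (1.6). Otherwise set
$$\Delta_k=2^{-j_k}D_k,\qquad\sigma_k=\big(\tfrac12-2^{-j_k-2}\big)\epsilon_d.$$

2. Let $s_k$ be a global minimizer of $m^{\rm R}(x_k,s,\sigma_k)$ subject to $x_k+s\in\mathcal C$ and $\|s\|\le\Delta_k$.

3. If $\|r(x_k)\|-\|r(x_k+s_k)\|\ge\frac18\epsilon_d\|s_k\|$, call the iteration *successful* and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$. Call the iteration *short* if it is successful and $\|s_k\|<\frac12\Delta_k$.

4. Set
$$(j_{k+1},D_{k+1})=\begin{cases}(j_k+1,\frac12D_k)&\text{if the iteration is short,}\\(0,2D_k)&\text{if it is successful, not short, and }j_k=0,\\(0,\frac12D_k)&\text{otherwise.}\end{cases}$$

---

Like Algorithm 2.1, this method uses none of $L$, $\nu$ and $G$. The next two lemmas are stated in scaled units, in which $\frac14\le\sigma_k<\frac12$.

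**Lemma 4.1.** Suppose that AS.1 and AS.2 hold, and that $d_k\le\frac18$. Then iteration $k$ of Algorithm 4.1 is successful. If it is also short and $x_{k+1}$ fails (1.6), then
$$\epsilon_p<7\Gamma d_k^q.\tag{4.1}$$

**Proof.** Comparison with $s=0$ gives $m^{\rm R}(x_k,s_k,\frac14)\le f_k$, so the first claim follows from Lemma 3.1 with $\mu=1$.

On a short iteration the trust-region constraint is inactive. If $t(x_k,s_k)\neq0$, first-order optimality gives a vector $v$ with $\|v\|\le1$ and
$$-\frac{\nabla_sm(x_k,s_k)}{\|t(x_k,s_k)\|}-\sigma_kv\in\mathcal N(x_k+s_k).$$
Thus $\xi_m(x_k,s_k)\le\frac12\|t(x_k,s_k)\|$. This inequality is also true if $t(x_k,s_k)=0$. Lemma 3.2 with $\mu=1$ now gives (4.1). □

The following lemma is the main step in the analysis. Define $a_k:=2^{j_k+6}d_k$.

**Lemma 4.2.** Suppose that AS.1 holds, iteration $k$ is short, $D_k\le2^{-8}$ and $x_{k+1}$ fails (1.6). Then iteration $k+1$ is short, and $a_{k+1}\le a_k^q$.

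**Proof.** Write $j=j_k$. Step 4 gives $\Delta_{k+1}=\frac14\Delta_k$ and $\sigma_{k+1}-\sigma_k=2^{-j-3}$. In particular,
$$d_k+d_{k+1}\le\Delta_k\le2^{-j-8},\tag{4.2}$$
so $s_k+s_{k+1}$ was feasible for the subproblem at iteration $k$. The optimality of $s_k$ and the triangle inequality imply that
$$\|t(x_k,s_k)\|\le\|t(x_k,s_k+s_{k+1})\|+\sigma_kd_{k+1}.$$
Comparing $s_{k+1}$ with zero in the next subproblem gives
$$\|t(x_{k+1},s_{k+1})\|+\sigma_{k+1}d_{k+1}\le f_{k+1}.$$
Adding these inequalities, we obtain
$$2^{-j-3}d_{k+1}\le\big[f_{k+1}-\|t(x_k,s_k)\|\big]+\big[\|t(x_k,s_k+s_{k+1})\|-\|t(x_{k+1},s_{k+1})\|\big].$$
Both vectors in the second bracket approximate $r(x_{k+1}+s_{k+1})$. By (3.1), the right-hand side is therefore at most $d_k^q+(d_k+d_{k+1})^q+d_{k+1}^q$, and so
$$d_{k+1}\le2^{j+4}(d_k+d_{k+1})^q.\tag{4.3}$$
Since $q\ge2$, (4.2) and (4.3) give $d_{k+1}\le(d_k+d_{k+1})/16$. Hence
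$$d_{k+1}\le d_k/15<\Delta_k/30<\tfrac12\Delta_{k+1}.$$
The iteration is successful by Lemma 3.1, and thus short. Using (4.3) once more,
$$a_{k+1}\le2^{2j+11}\big(\tfrac{16}{15}d_k\big)^q=2^{2j+11}\big(\tfrac{16}{15}2^{-j-6}\big)^qa_k^q\le\tfrac12\big(\tfrac{16}{15}\big)^2a_k^q\le a_k^q.\qquad\square$$

We can now remove the power of $\Gamma$ from (3.4).

**Theorem 4.3.** Suppose that AS.1 and AS.2 hold. Then Algorithm 4.1 finds a point satisfying (1.6) in at most
$$2^{15}T+3\big|\log_2(D_0/\ell)\big|+12+\Lambda(G\ell/\epsilon_p)\tag{4.4}$$
evaluations.

**Proof.** We work in scaled units, and put $A=|\log_2D_0|$. Suppose that $x_0,\dots,x_K$ all fail (1.6). Let $k_*$ be the first $k<K$ for which iteration $k$ is short and $D_k\le2^{-8}$, and let $k_*=K$ if there is none.

Consider an iteration $k<k_*$ that halves $D_k$. There are three possibilities:

1. It is short. Then $D_k>2^{-8}$.
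2. It has $j_k\ge1$. Then its predecessor was short, and $D_k>2^{-9}$.
3. It is unsuccessful. Then $D_k\ge d_k>\frac18$ by Lemma 4.1.

In each case $D_{k+1}>2^{-10}$. This lower bound therefore holds from the first halving up to and including $D_{k_*}$.

An iteration that doubles $D_k$ reduces the residual by at least $D_k/16$, so at most $2^{14}T$ doublings have $D_k>2^{-10}$. Any other doubling before $k_*$ precedes the first halving, and there are at most $A$ of these. If there are $V$ doublings and $H$ halvings before $k_*$, then $V\le2^{14}T+A$. Moreover, either $H=0$ or $2^{V-H}D_0>2^{-10}$, so $H\le V+A+10$. Hence
$$k_*=V+H\le2^{15}T+3A+10.\tag{4.5}$$

Now suppose that $k_*<K$. Then $a_{k_*}<32D_{k_*}\le\frac18$. By Lemma 4.2 and induction, each iteration $k$ with $k_*\le k<K$ is short, and $a_k\le8^{-q^{k-k_*}}$. Applying (4.1) at iteration $K-1$ gives
$$\epsilon_p<7\Gamma d_{K-1}^q\le\Gamma a_{K-1}^q\le\Gamma\exp(-q^{K-k_*}).$$
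Thus $K-k_*\le\Lambda(\Gamma/\epsilon_p)$. Together with (4.5), this bounds $K+2$ by (4.4). □

The dependence on $G$ is now so weak that AS.2 may be dropped.

**Corollary 4.4.** Suppose only that AS.1 holds. Then, for fixed $r$, $\mathcal C$, $x_0$ and $D_0$, and for $\epsilon_d\le1$, Algorithm 4.1 satisfies (1.6) within $O(\epsilon_d^{-q/(q-1)})+\Lambda(1/\epsilon_p)$ evaluations.

**Proof.** By Step 3, every iterate lies within $\rho:=8R/\epsilon_d$ of $x_0$. Hence (3.1) gives
$$\|J(x_k)\|\le G:=\sum_{i=1}^p\|\nabla^ir(x_0)\|\rho^{i-1}+L\rho^{q-1}.$$
The proof of Theorem 4.3 uses AS.2 only at the iterates, so (4.4) holds with this $G$. Finally, $\Lambda(G\ell/\epsilon_p)\le\Lambda(1/\epsilon_p)+\Lambda(G\ell)+1$, and $G\ell$ is bounded by a polynomial in $1/\epsilon_d$. □

## 5 Lower bounds

Fix $p$, $\nu$ and the tolerances. Let $\mathcal P$ be the class of problems $(r,\mathcal C,x_0)$, of any dimensions, that satisfy AS.1, AS.2 and $\|r(x_0)\|\le R$.

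An *algorithm* knows $\mathcal C$, $x_0$ and all the constants. It chooses each evaluation point as a measurable function of a random seed and of its earlier evaluations. We allow these evaluations to return derivatives of all orders. Let $\#_*$ be the least $N$ such that some algorithm, on every problem in $\mathcal P$, has probability at least $\frac12$ of satisfying (1.6) at one of its first $N$ points.

Call a random problem in $\mathcal P$ *$N$-hard* if, for every algorithm, the first $N$ points all fail (1.6) with probability at least $\frac59$. By averaging, the existence of such a problem implies that $\#_*\ge N+1$.

Up to Theorem 5.7 we work in scaled units, and assume that $T\ge1$ and $\epsilon_p\le T/2$. All our examples are unconstrained and infinitely differentiable.

### 5.1 The polynomial term

This term comes from the following result of Carmon, Duchi, Hinder and Sidford.

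**Lemma 5.1.** [2, §5]. There are absolute constants $l_1,l_2,\dots$ with the following property. For every $N\ge1$ there are a dimension $n$ and a random $C^\infty$ function $h:\mathbb R^n\to\mathbb R$ such that $h(0)-\inf h\le12N$ and $\nabla^ih$ is $l_i$-Lipschitz for each $i\ge1$. For any algorithm that evaluates $h$ and all its derivatives, with probability at least $\frac59$ we have $\|\nabla h\|>\frac12$ at each of the first $N$ points.

We regard a positive function as a single residual, as is done for first-order methods in [14].

**Lemma 5.2.** If $\Gamma^2\ge l_1T$, then $\#_*\ge\kappa_1T$, where $\kappa_1>0$ depends only on $p$.

**Proof.** Let $c=\max(1,4l_{p-1},2l_p)$, $\kappa_1=1/(96c)$ and $N=\lfloor\kappa_1T\rfloor$. We may suppose that $N\ge1$. With $h$ from Lemma 5.1, set $x_0=0$ and
$$r(x)=T+2c\,[h(x/c)-h(0)].$$
We have
$$\|\nabla^ph(x)-\nabla^ph(y)\|\le\min(2l_{p-1},l_p\|x-y\|)\le\tfrac12c\|x-y\|^\nu,$$
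so AS.1 holds with constant $c^{2-q}\le1$. Also $r\ge T-24cN\ge\frac34T>\epsilon_p$.

Where $r(x)\le r(0)$, the standard inequality $\|\nabla h\|^2\le2l_1(h-\inf h)$ gives $\|J(x)\|^2\le96l_1N\le\Gamma^2$. Thus the problem lies in $\mathcal P$. Since $\omega_r(x)=2\|\nabla h(x/c)\|$, it is $N$-hard. □

### 5.2 The doubly logarithmic term

Here we build problems that reveal their parameters one at a time. The next lemma is a version of the usual argument for random chain constructions [2,13].

**Lemma 5.3.** Let $b_1,\dots,b_N$ be independent random variables. Suppose that the closed set $\mathcal A_j\subseteq\mathbb R^n$ and the smooth residual $r^{(j)}$ are determined by $b_1,\dots,b_j$. Suppose also that $r=r^{(N)}$, with a fixed $x_0$, defines a problem in $\mathcal P$, and that

(i) $\mathbb P(x\in\mathcal A_j\mid b_1,\dots,b_{j-1})\le4^{-j}$ for every $x$ and $j$;

(ii) $r^{(j+1)}=r^{(j)}$ outside $\mathcal A_j$ for $1\le j<N$;

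(iii) every point that satisfies (1.6) for $r$ lies in $\mathcal A_N$.

Then the problem is $N$-hard.

**Proof.** Fix the seed of an algorithm, and consider the auxiliary run in which its $k$-th evaluation is answered using $r^{(k)}$. The $k$-th point $\hat x_k$ of this run depends only on $b_1,\dots,b_{k-1}$. By (i), the probability that $\hat x_k\in\mathcal A_j$ for some $k\le j\le N$ is at most $\sum_{j\ge1}j4^{-j}=\frac49$.

Outside this event, (ii) shows that $r=r^{(k)}$ in a neighbourhood of $\hat x_k$ for every $k$. The auxiliary run then coincides with the true one, and by (iii) its first $N$ points fail (1.6). □

Fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\kappa_\phi\ge2$ bound both $|\phi'|$ and the $\nu$-Hölder constant of $\phi^{(p)}$. Define
$$\lambda:=2^{24}8^q\kappa_\phi,\qquad w_0:=1,\qquad w_j:=\lambda^{-j}w_{j-1}^q.\tag{5.1}$$
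Since $\log(1/w_j)=\log\lambda\sum_{i=1}^jiq^{j-i}$ and $\sum_{i\ge1}iq^{-i}\le2$, we have $\lambda^{-2q^j}\le w_j\le\lambda^{-j}$.

For $z>0$, let $N(z)$ be the largest $N\ge1$ with $w_N\ge1/z$, or zero if there is none. Then $w_{N(z)+1}<1/z$, and therefore
$$N(z)+1\ge\Lambda(z)-\kappa_\lambda,\quad\text{where }\kappa_\lambda:=\log_q(2\log\lambda).\tag{5.2}$$

The dependence on $\epsilon_p$ is already present for one monotone equation in one unknown.

**Lemma 5.4.** If $\Gamma\ge4$, then $\#_*\ge\Lambda(1/\epsilon_p)-\kappa_\lambda$.

**Proof.** Let $N=N(1/\epsilon_p)$. By (5.2), it suffices to construct an $N$-hard problem when $N\ge1$. Take the $b_j$ independent and uniform on $[-1,1]$, set $x_0=z_0=0$, and define
$$z_j=\sum_{i=1}^j4^iw_ib_i,\qquad\mathcal A_j=[z_j-w_j,z_j+w_j],$$
$$r^{(j)}(x)=3x-3\sum_{i=1}^j4^iw_ib_i\,\phi\Big(\frac{x-z_{i-1}}{w_{i-1}}\Big).$$
Conditions (i) and (ii) of Lemma 5.3 are immediate. By (5.1),
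$$\sum_{i\ge1}\frac{4^iw_i}{w_{i-1}}\le\sum_{i\ge1}\frac{4^iw_i}{w_{i-1}^q}=\sum_{i\ge1}\Big(\frac4\lambda\Big)^i\le\frac1{3\kappa_\phi}.\tag{5.3}$$
Hence $r=r^{(N)}$ satisfies AS.1 with $L=1$, and $2\le r'\le4$.

It also follows from (5.3) that $|z_N-z_{i-1}|\le w_{i-1}/6$ for $1\le i\le N$. Every factor $\phi$ thus equals one at $z_N$, and $r(z_N)=0$. In particular $|r(0)|\le4|z_N|<1\le T$, so the problem lies in $\mathcal P$.

Outside $\mathcal A_N$ we have $|r(x)|>2w_N>\epsilon_p$ and $\omega_r(x)=r'(x)>1$. This is condition (iii). □

The dependence on $\Gamma$ needs a different idea, because a large singular value of $J$ normally makes the critical point less sensitive to perturbations of $r$. We use a quadratic residual that turns while its norm stays nearly constant. For parameters $\alpha$ and $\eta$, let
$$\varrho(u,v,\tau;\alpha,\eta):=\big(u-1,\ \tau u-\alpha,\ v,\ \tau v-1,\ \sqrt\eta\,\tau\big),\qquad F:=\tfrac12\|\varrho\|^2,\tag{5.4}$$
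and write $\nabla F$ for the gradient with respect to $(u,v,\tau)$.

When $\alpha=\eta=0$, minimizing $F$ amounts to approximating the $2\times2$ identity by a matrix of rank one, and there is a curve of solutions. Arbitrarily small values of $\alpha$ and $\eta$ then select a point near this curve. To make this precise, put
$$g(\tau):=\frac{1-\tau^2}{(1+\tau^2)^2},\qquad\vartheta(b):=\frac b{g(b)},$$
and note that $|\vartheta(b)|\le\frac16$ for $|b|\le\frac18$. The following lemma is proved in Appendix B.

**Lemma 5.5.** Suppose that $0<\eta\le\frac12$ and $|\alpha|\le\eta/6$. Then, at every point,
$$\|\varrho\|^2\le4+19\|\nabla F\|^2/\eta.\tag{5.5}$$
If in addition $\alpha=\eta\vartheta(b)$ with $|b|\le\frac18$, and $\|\nabla F\|\le1$, then
$$|\tau-b|\le8\|\nabla F\|/\eta+\eta.\tag{5.6}$$

We now link copies of (5.4) at the length scales $w_j$.

**Lemma 5.6.** $\#_*\ge\Lambda(\sqrt\Gamma/T)-\kappa_\lambda$.

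**Proof.** Let $N=N(\sqrt\Gamma/T)$. Again it suffices to construct an $N$-hard problem when $N\ge1$. For $1\le j\le N$, define
$$c_j=2^{-j-1}T,\qquad\beta_j=\frac{4^{-j}}8,\qquad\gamma_j=\frac{2w_jT}{c_j^2},\qquad\eta_j=\frac{32\gamma_j}{\beta_j}=\frac{2^{11}16^jw_j}T.$$
Since $w_j\le\lambda^{-j}$ and $T\ge1$,
$$\gamma_j\le\eta_j\le\beta_j/4\quad\text{and}\quad19\gamma_j^2/\eta_j\le1.\tag{5.7}$$

Split $x\in\mathbb R^{3N}$ into $N$ blocks, and write the $j$-th as $w_j(u_j,v_j,\tau_j)$. Take the $b_j$ independent and uniform on $[-\frac18,\frac18]$, and set
$$\alpha_1=\eta_1\vartheta(b_1),\qquad\alpha_j=\eta_j\vartheta(b_j)\,\phi\Big(\frac{\tau_{j-1}-b_{j-1}}{\beta_{j-1}}\Big)\quad(j\ge2).$$
With $\varrho_j=\varrho(u_j,v_j,\tau_j;\alpha_j,\eta_j)$, our residual is
$$r(x)=\big(T/2,\ c_1\varrho_1,\ \dots,\ c_N\varrho_N\big)\in\mathbb R^{5N+1}.$$
Let $x_0$ have $(u_j,v_j,\tau_j)=(1,0,0)$ for all $j$. Let $\mathcal A_j=\{x:|\tau_j-b_j|\le\beta_j\}$, and obtain $r^{(j)}$ from $r$ by setting $\alpha_i=0$ for $i>j$. Then conditions (i) and (ii) of Lemma 5.3 hold.

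We first check that the problem lies in $\mathcal P$. Since $\sum_jc_j^2\le T^2/12$ and $\|\varrho_j\|^2\le2$ at $x_0$, we have $\|r(x_0)\|\le T$.

The residual is a quadratic polynomial in $x$, apart from the coupling terms $-c_j\alpha_j$ with $j\ge2$. As $\beta_{j-1}w_{j-1}\le1$, both the norm of the gradient of $c_j\alpha_j$ and the Hölder constant of its $p$-th derivative are at most
$$\frac{\kappa_\phi c_j\eta_j}{(\beta_{j-1}w_{j-1})^q}=\kappa_\phi2^{10}8^j(2\cdot4^j)^q\lambda^{-j}\le2^{-j}.\tag{5.8}$$
Because $p\ge2$, AS.1 follows with $L=1$.

If $\|r(x)\|\le T$, then $\|\varrho_j\|\le2^{j+1}$. The Jacobian of (5.4) has seven possibly nonzero entries, namely $1,1,\tau_j,\tau_j,u_j,v_j$ and $\sqrt{\eta_j}$, and each has modulus at most $2^{j+2}/\sqrt{\eta_j}$. The $j$-th diagonal block of $J(x)$ therefore has norm at most
$$\frac{\sqrt7\,2^{j+2}c_j}{w_j\sqrt{\eta_j}}\le\frac12\Big(\frac T{w_j}\Big)^{3/2}.$$
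By (5.8), the coupling terms add at most one to $\|J(x)\|$. Hence $\|J(x)\|\le(T/w_N)^2\le\Gamma$, which gives AS.2.

It remains to verify (iii). Suppose that $x$ satisfies (1.6). The third and fourth components of (5.4) cannot both vanish, so $\|r(x)\|>T/2\ge\epsilon_p$. Thus $\|\nabla\Phi(x)\|\le\|r(x)\|$.

Let $\nabla F_j$ be the value of $\nabla F$ for block $j$, with $\alpha_j$ held fixed. The $j$-th block of $\nabla\Phi(x)$ is the sum of $(c_j^2/w_j)\nabla F_j$ and, if $j<N$, a term arising from $\alpha_{j+1}$. By (5.8), the latter has norm at most $\|r(x)\|$. Therefore
$$\|\nabla F_j\|\le2w_j\|r(x)\|/c_j^2=\gamma_j\|r(x)\|/T.$$
Now (5.5) and (5.7) give
$$\|r(x)\|^2\le\frac{T^2}4+\frac{T^2}{12}\Big(4+\frac{\|r(x)\|^2}{T^2}\Big).$$
Hence $\|r(x)\|\le T$, and $\|\nabla F_j\|\le\gamma_j\le1$ for all $j$.

Whenever $\alpha_j=\eta_j\vartheta(b_j)$, it follows from (5.6) and (5.7) that
$$|\tau_j-b_j|\le8\gamma_j/\eta_j+\eta_j\le\beta_j/2.$$
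If $j<N$, this in turn implies that $\alpha_{j+1}=\eta_{j+1}\vartheta(b_{j+1})$. Induction from $j=1$ shows that $x\in\mathcal A_N$, and Lemma 5.3 applies. □

### 5.3 The optimal complexity

We return to the original units, and combine the upper and lower bounds in our main result.

**Theorem 5.7.** Let $p\ge2$, $\nu\in(0,1]$ and $q=p+\nu$. There are an absolute constant $\kappa_0$, and positive constants $\kappa_1$ and $\kappa_2$ depending only on $p$ and $\nu$, with the following property. Suppose that
$$T=RL^{\frac1{q-1}}\epsilon_d^{-\frac q{q-1}}\ge1,\qquad\epsilon_p\le\tfrac12R\quad\text{and}\quad G\ge\kappa_0\epsilon_d\sqrt T.\tag{5.9}$$
Then
$$\max\Big(\kappa_1T,\ \log_q\log\frac{GR}{\epsilon_p\epsilon_d}-\kappa_2\Big)\le\#_*\le2^{16}T+\log_q\log\frac{GR}{\epsilon_p\epsilon_d}.\tag{5.10}$$
The same bounds hold if (1.2) replaces (1.6) in the definition of $\#_*$.

**Proof.** Take $\kappa_0=\max(4,\sqrt{l_1})$, and let $Z=GR/(\epsilon_p\epsilon_d)\ge8$. Since $T\ge1$, we have $G\ell/\epsilon_p\le Z$. The upper bound then follows from Theorem 4.3 with $D_0=\ell$.

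Lemma 5.2 gives $\#_*\ge\kappa_1T$. For the other lower bound, let
$$M=\max\big(T,\ \delta/\epsilon_p,\ \sqrt\Gamma/T\big).$$
Then $Z=(\sqrt\Gamma/T)^2\,T^3\,(\delta/\epsilon_p)\le M^6$, and so $\Lambda(Z)\le\Lambda(M)+3$. If $M$ equals its second or third argument, Lemma 5.4 or Lemma 5.6 gives $\#_*\ge\Lambda(M)-\kappa_\lambda$. If $M=T$, then $\#_*\ge\kappa_1T\ge\Lambda(M)-\kappa'$, where $\kappa':=\sup_{z\ge1}[\Lambda(z)-\kappa_1z]<\infty$. We may thus take $\kappa_2=3+\max(\kappa_\lambda,\kappa')$.

Finally, (1.6) implies (1.2), and the two tests agree on all our examples. □

Since $q>2$, the product $\epsilon_d\sqrt T$ tends to zero with $\epsilon_d$. For given $R$, $G$ and $L$, the conditions (5.9) therefore hold for all sufficiently small tolerances. Setting $p=2$ and $\nu=1$ gives (1.4).

We also have $\Gamma\le T$ for all sufficiently small $\epsilon_d$. In that range, Theorem 3.4 shows that Algorithm 2.1 with $\Delta_0=\ell$ attains the upper bound in (5.10), although it solves its subproblems only locally and inexactly. For either algorithm, an arbitrary initial radius costs only the additive logarithm in (3.4) or (4.4).

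## 6 Conclusions

We have determined the worst-case number of evaluations needed to make either the residual or its scaled projected gradient small, for Taylor models of any degree $p\ge2$. The power of $\epsilon_p$ in the bounds of [9] is replaced by a double logarithm with the best possible coefficient. The polynomial term involves only the initial residual, the tolerance $\epsilon_d$ and the Hölder constant of the highest derivative. No bound on the Jacobian need be assumed, although Lemma 5.6 shows that no dimension-independent complexity bound can be uniform in its size.

These results concern evaluations only. Algorithm 4.1 minimizes a nonconvex model globally, which may be expensive, and we do not know whether local subproblem solvers can achieve its bound when $\Gamma\gg T$. The lower bound on the polynomial term requires the dimension to grow with $T$, and does not cover $\Gamma<\kappa_0\sqrt T$. We have not tried to optimize the absolute constants, nor have we tested the methods numerically.

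## Appendix A: The bounds (3.1) and the step in Algorithm 2.1

Let $E(\tau)=\nabla^pr(x+\tau s)-\nabla^pr(x)$, so that $\|E(\tau)\|\le L\|s\|^\nu$ for $\tau\in[0,1]$. Taylor's theorem gives
$$r(x+s)-t(x,s)=\int_0^1\frac{(1-\tau)^{p-1}}{(p-1)!}E(\tau)[s]^p\,d\tau$$
and
$$J(x+s)-\nabla_st(x,s)=\int_0^1\frac{(1-\tau)^{p-2}}{(p-2)!}E(\tau)[s]^{p-1}\,d\tau.$$
Taking norms proves (3.1).

We next show how to satisfy (2.4)–(2.6). Fix $k$, and omit the argument $x_k$ from $t$, $m$ and $\xi_m$. Let $\mathcal F$ be the compact convex set defined by (2.4), and let $L_m>0$ be a Lipschitz constant for the polynomial map $\nabla m$ on $\mathcal F$. Starting from $s^0=0$, and for as long as $s^i$ fails (2.6), let $s^{i+1}$ minimize the convex function
$$\langle\nabla m(s^i),s-s^i\rangle+\tfrac14\mu_k\|t(s^i)\|\,\|s-s^i\|+\tfrac12L_m\|s-s^i\|^2$$
over $\mathcal F$. Failure of (2.6) implies that $t(s^i)\ne0$. The minimum value is non-positive, and so
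$$\tfrac14\mu_k\|t(s^i)\|\,\|s^{i+1}-s^i\|\le m(s^i)-m(s^{i+1})\le\|t(s^i)\|\big(\|t(s^i)\|-\|t(s^{i+1})\|\big).$$
Dividing by $\|t(s^i)\|$ and summing shows that every $s^i$ satisfies (2.5).

Suppose that (2.6) never holds. Then $\|t(s^i)\|$ converges, $\|s^{i+1}-s^i\|\to0$, and the trust-region constraint is always inactive. The optimality condition for $s^{i+1}$ gives
$$\xi_m(s^{i+1})\le\tfrac14\mu_k\|t(s^i)\|+2L_m\|s^{i+1}-s^i\|.$$
For large $i$, the right-hand side is at most $\frac14\mu_k(\|t(s^{i+1})\|+\epsilon_p)$, so that $s^{i+1}$ satisfies (2.6). This contradiction shows that the procedure is finite.

## Appendix B: Proof of Lemma 5.5

Put $a=1+\tau^2$. The partial derivatives of $F$ are
$$F_u=au-1-\alpha\tau,\qquad F_v=av-\tau,\qquad F_\tau=u(\tau u-\alpha)+v(\tau v-1)+\eta\tau.$$
Substituting $u=(1+\alpha\tau+F_u)/a$ and $v=(\tau+F_v)/a$, we find that
$$\|\varrho\|^2=\frac{F_u^2+F_v^2}a+\frac{(\tau-\alpha)^2+1}a+\eta\tau^2\tag{B.1}$$
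and
$$F_\tau=\eta\tau-\alpha g(\tau)-\frac{\alpha^2\tau}{a^2}+\frac{2\tau+\alpha(\tau^2-1)}{a^2}F_u+\frac{\tau^2-1}{a^2}F_v+\frac\tau{a^2}(F_u^2+F_v^2).$$
The coefficients of $F_u$ and $F_v$ have moduli at most two and one respectively, and $|\tau|/a^2\le\frac12$. By the Cauchy-Schwarz inequality,
$$\Big|\eta\tau+\frac\tau{a^2}(F_u^2+F_v^2)-\alpha g(\tau)\Big|\le3\|\nabla F\|+\tfrac12\alpha^2.\tag{B.2}$$

The first two terms inside the modulus have the same sign, and $|g|\le1$. Hence $\eta|\tau|\le3\|\nabla F\|+\eta$, and therefore
$$\eta\tau^2\le18\|\nabla F\|^2/\eta+2\eta.$$
The first term on the right of (B.1) is at most $\|\nabla F\|^2$, and the second is at most $2+\alpha^2\le3$. Since $\eta\le\frac12$, this proves (5.5).

Now suppose that $\alpha=\eta\vartheta(b)$ and $\|\nabla F\|\le1$. Then (B.2) gives
$$\eta\,|\tau-\vartheta(b)g(\tau)|\le4\|\nabla F\|+\tfrac12\eta^2.$$
We have $|g'(\tau)|=|2\tau(\tau^2-3)|/a^3\le3$ and $|\vartheta(b)|\le\frac16$. The function $\tau\mapsto\tau-\vartheta(b)g(\tau)$ thus has derivative at least $\frac12$, and it vanishes at $b$. Its modulus is therefore at least $\frac12|\tau-b|$, which proves (5.6). □
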